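# Reconstruction of stored memories from the eigenvectors of symmetric networks with a Hebbian window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian coupling matrix is built from its memories, but extracting them without a cue is believed to be computationally hard at extensive load. We show that a symmetric temporal learning window can remove this difficulty. We consider $P\ge\sqrt N$ independent binary patterns stored in $N$ neurons, with known model parameters, and prove three results that hold with probability tending to one.

(i) For biased patterns and a flat window of any fixed length $d\ge1$, a polynomial-time algorithm recovers the whole cyclic sequence exactly from the exact couplings, up to a small extensive load $P=\alpha_0N$.

(ii) For biased patterns and a power-law window with decay exponent between $1/2$ and $5/6$, every pattern is recovered up to a small fraction of errors at small extensive load. This tolerates Gaussian synaptic noise of variance $\Delta/N$, for a small constant $\Delta$.

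(iii) For unbiased patterns, exact couplings and any finite window whose symbol has zeros, all simple, the sequence is recovered in polynomial time up to $P=N^{3/4-\delta}$, for any $\delta>0$.

The algorithms refine wave packets through a nested family of eigenspaces of the coupling matrix.

## I. Introduction

An associative memory writes activity patterns into synaptic couplings [1]. If learning also links patterns presented at nearby times, temporal order is converted into correlations between attractors [2]. Jiang et al. allowed the learning window an arbitrary length $d$ [3]. Zhou et al. then computed the eigenvalue density of the couplings and related its edge to the spin glass transition [4]. This density would be the same for Gaussian patterns, so it does not identify the memories. Here we turn to the eigenvectors, and ask whether the memories can be read from the couplings efficiently and without any cue.

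Without a window, this is a well-studied factorization problem. Goldt et al. analyzed Bayesian reconstruction from connectivity for a bounded number of patterns [5]. The exact decomposition of Kueng and Tropp requires $P=O(\sqrt N)$ [6]. The same scale limits low-degree algorithms for independent component analysis [7]. More generally, known efficient estimators need $N\gtrsim P^{p/2}$ when the first nonzero higher cumulant has order $p$ [8]. Lattice methods do better for one discrete direction among Gaussian ones [9], and other methods exploit very sparse factors [10]. At extensive load, the decimation scheme of Camilli and Mézard [11] is not known to be efficient, and Barbier et al. give evidence that factorization is hard even at high signal-to-noise ratio [12]. We know of no earlier polynomial-time guarantee at extensive load for dense patterns and symmetric couplings.

We obtain such a guarantee for biased patterns, at sufficiently small load. It is exact for noiseless finite windows that satisfy a three-wave resonance condition (Theorem 1). It is approximate, and robust to noise, for a range of power-law windows (Theorem 2). For the unbiased model of Ref. [4], with exact couplings and a symbol that changes sign through simple zeros, we pass the scale $\sqrt N$ and reach $N^{3/4-\delta}$ (Theorem 3).

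The mechanism is as follows. Near a zero or a singularity of the window's symbol, the eigenvectors separate temporal frequencies on all scales. An eigenspace of dimension $tP$ contains wave packets made of about $1/t$ consecutive patterns. The $p$-th cumulant of a packet has size $t^{(p-2)/2}$, and the sampling error in that eigenspace has size $\sqrt{tP/N}$. For $p=3$ their ratio does not depend on $t$. One can therefore begin in dimension $\ln N$ and sharpen a packet until it is a single pattern.

This resembles frequency marching in bispectrum inversion [13]. We also borrow the log-characteristic-function method of Yeredor and of Goyal, Vempala and Xiao [14], and the tensor clipping and random contraction of Schramm and Steurer [15].

## II. Model

The entries $\xi_i^\mu$, for $\mu\in\mathbb Z_P$ and $1\le i\le N$, are independent. They equal $a_+=\sqrt{(1-f)/f}$ with probability $f$, and $a_-=-\sqrt{f/(1-f)}$ otherwise. The case $f=1/2$ gives the $\pm1$ patterns of Ref. [4], and $f\ne1/2$ gives the covariance rule for biased patterns [16].

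Let $p$ be the order of the first nonzero cumulant $\kappa_p$ beyond the variance. Thus $p=3$ for biased patterns, while $p=4$ and $\kappa_4=-2$ for unbiased ones. The $P\times N$ matrix $\xi$ has rows $\xi^\mu$ and columns $\xi_i$. The couplings and the load are

$$J=\frac1N\,\xi^{\mathsf T}X\xi,\qquad \alpha=\frac PN .$$

Here $X$ is a symmetric circulant matrix with eigenvalue $A(k)$ on the mode $e^{ik\mu}$. Frequencies are taken modulo $2\pi$. We treat two kinds of window.

*Finite window.* As in Ref. [4], $X$ equals $c$ on the diagonal, $\gamma\neq0$ at cyclic distances $1,\dots,d$, and zero elsewhere. Its symbol is

$$A(k)=c+2\gamma\sum_{r=1}^d\cos rk .$$

We assume that its zero set $Z$ is nonempty and that all zeros are simple. This covers all but finitely many of the ratios $c/\gamma$ for which $A$ changes sign. The observed data are $Y_{ij}=J_{ij}$ for $i\ne j$, and we put $\Delta=0$.

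*Power-law window.* For a fixed $\sigma\in(1/6,1/2)$ we assume

$$C^{-1}\le A(k)\,(|k|+1/P)^{\sigma}\le C ,$$

and we put $Z=\{0\}$. An example is $X_{\mu\nu}=(1+|\mu-\nu|)^{\sigma-1}$, with cyclic distance. To see this, write the convex profile as a constant plus a positive combination of triangles, whose transforms are Fejér kernels. The observed data are $Y_{ij}=J_{ij}+\sqrt{\Delta/N}\,g_{ij}$ for $i<j$, with independent standard Gaussians $g_{ij}$.

A window is *resonant* if $k_1+k_2+k_3=0$ for some $k_1,k_2,k_3\in Z$, not necessarily distinct. Power-law windows are resonant. So is the flat window $c=\gamma$ for every $d\ge1$, since its zeros are $2\pi j/(2d+1)$ with $1\le j\le2d$.

The algorithms know $P$, $f$ and the window. We count exact real arithmetic, elementary functions and spectral decompositions as polynomial-time operations. We always assume $P\ge\sqrt N$, and "w.h.p." means with probability tending to one.

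Constants $C$ depend only on $f$ and the window. We first fix a large integer $L$, on which constants $C_L$ may depend. We then take

$$\epsilon=\sqrt\alpha+\sqrt\Delta$$

small in terms of $L$, and finally take $N$ large.

The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_q$ is the $\ell^q$ norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Let $\mathcal D$ multiply mode $k$ by $\operatorname{dist}(k,Z)$. Let $\Pi_t$ project on the modes with $\operatorname{dist}(k,Z)\le t$, and let $\Pi^0$ project on $\ker X$, which has bounded dimension. Cauchy–Schwarz and interpolation give, for $t\ge1/P$ and $q\ge2$,

$$\|\Pi_th\|_q\le Ct^{1/2-1/q}\|h\| . \tag{1}$$

We use the following standard bounds [17]. Let $G$ be a $P\times n$ matrix and $x$ a vector, both with independent standardized subgaussian entries. Each bound fails with probability at most $2e^{-u^2}$:

- $\|G\|\le C(\sqrt P+\sqrt n+u)$.
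- $\|GG^{\mathsf T}/n-I\|\le C(\sqrt P+u)/\sqrt n$, provided $P,u^2\le n$.
- $|x^{\mathsf T}Bx-\operatorname{Tr}B|\le C(u\|B\|_{\rm F}+u^2\|B\|)$, the Hanson–Wright inequality.
- $\|Bx\|\le C(\|B\|_{\rm F}+u\|B\|)$.

## III. Eigenvectors of the coupling matrix

For a finite window we first restore the diagonal. Split the neurons other than $i$ into two halves $I,I'$. W.h.p. the columns in each half span $\mathbb R^P$, so $\xi_i=\xi_Ix=\xi_{I'}x'$ for some $x,x'$. Then

$$J_{iI'}(J_{II'})^+J_{Ii}=x^{\mathsf T}J_{II'}x'=J_{ii}.$$

For a power-law window we set $Y_{ii}=0$.

Let $n=\lfloor N/2\rfloor$. Let $\Xi$ consist of the first $n$ columns of $\xi/\sqrt n$, and put $S=\Xi\Xi^{\mathsf T}$. We diagonalize

$$H=\frac Nn\,(Y_{ij})_{i,j\le n}=\Xi^{\mathsf T}X\Xi+E .$$

W.h.p. $\|S-I\|\le C\epsilon$. For a finite window $E=0$. For a power-law window $\|E\|\le C\epsilon$ w.h.p. Indeed, the noise has norm $O(\sqrt\Delta)$. The omitted diagonal entries are $O(\alpha)$ by Hanson–Wright, because $\operatorname{Tr}X$ and $\|X\|_{\rm F}^2$ are $O(P)$.

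For each scale $t\in[t_{\min},1]$, where $t_{\min}=(\ln N)/P$, we select the eigenvalues of $H$ with

$$0<|\lambda|\le\tau:=2\|X\|t\quad\text{(finite window)},\qquad \lambda\ge\tau:=\tfrac14t^{-\sigma}\min A\quad\text{(power law)}.$$

Let $\Lambda_t$ and $U_t$ contain these eigenvalues and their orthonormal eigenvectors. Define

$$V_t=X\Xi\,U_t\Lambda_t^{-1}.$$

We omit the subscript when $t=1$. The columns of $V_t$ are among those of $V_{t'}$ for $t\le t'$, and we pad coordinate vectors with zeros accordingly.

The matrix $V$ is not observed. What we can compute are the *features*

$$\phi_i=\sqrt n\,U^{\mathsf T}e_i\quad(i\le n),\qquad \phi_i=\frac N{\sqrt n}\,\Lambda^{-1}U^{\mathsf T}(Y_{ji})_{j\le n}\quad(i>n).$$

Let $\Phi$ have rows $\phi_i^{\mathsf T}$. For $i>n$,

$$\phi_i=V^{\mathsf T}\xi_i+\sqrt{\Delta N/n}\;\Lambda^{-1}U^{\mathsf T}(g_{ji})_{j\le n}. \tag{2}$$

Given the first $n$ neurons and the noise among them, the vectors (2) are independent, and their noise terms are Gaussian.

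**Lemma 1.** There is a constant $C_0\ge\pi$ such that, w.h.p., the following hold for all $t\in[t_{\min},1]$.

(a) $\|V^{\mathsf T}V-I\|\le C\epsilon$ and $\|\Phi-\xi^{\mathsf T}V\|\le C\epsilon\sqrt N$.

(b) $\|(I-\Pi_{C_0t})V_tz\|_q\le C\epsilon\,t^{1/2-1/q}\|z\|$. Here $2\le q\le\infty$ for a finite window, and $q=2,3$ for a power-law window.

(c) $\|V_tV_t^{\mathsf T}a-a\|\le C(\epsilon\|a\|+\|\mathcal Da\|/t+\|\Pi^0a\|)$ for every $a$. The middle term can be dropped when $t=1$.

Together with (1), the lemma shows that $V_t$ has $r_t\le CtP$ columns and that, for the same $q$,

$$\|V_tz\|_q\le Ct^{1/2-1/q}\|z\|. \tag{3}$$

Both proofs use Davis–Kahan type arguments [18]. We write $Q=I-\Pi_{C_0t}$.

### A. Finite window

Here $U=\Xi^{\mathsf T}V$. Hence

$$\Phi=\xi^{\mathsf T}V,\qquad V^{\mathsf T}SV=I,\qquad XSV=V\Lambda,$$

which proves (a).

The columns of $S^{1/2}V$ are the eigenvectors of $\tilde X=S^{1/2}XS^{1/2}$ with nonzero eigenvalues. In particular $V\Lambda V^{\mathsf T}=X$. With $o=S^{-1/2}a$, we have

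$$V_tV_t^{\mathsf T}a=S^{-1/2}\,\mathbf 1\{0<|\tilde X|\le\tau\}\,o .$$

The part of $o$ with $|\tilde X|>\tau$ has norm at most $\|\tilde Xo\|/\tau\le C\|\mathcal Da\|/t$, and it vanishes when $t=1$. The part in $\ker\tilde X=S^{-1/2}\ker X$ has norm at most $C(\|\Pi^0a\|+\epsilon\|a\|)$. Since $S^{-1/2}o=a+O(\epsilon\|a\|)$, this proves (c).

For (b), write $W=SV_t$ and $R=V_t-W$, so that $\|R\|\le C\epsilon$. Because the zeros are simple, we can choose $C_0$ so that $|A|\ge2\tau$ on the range of $Q$. The identity $XQW=Q(W+R)\Lambda_t$ gives

$$2\tau\|QW\|\le\|XQW\|\le\tau(\|QW\|+\|R\|).$$

Thus $\|QW\|\le C\epsilon$ and $\|XQW\|\le C\epsilon t$. This proves (b) for $q=2$. Cauchy–Schwarz in Fourier space also gives

$$\|QWz\|_\infty\le Ct^{-1/2}\|XQWz\|\le C\epsilon\sqrt t\,\|z\|.$$

It remains to bound $\|Rz\|_\infty$. Put $D=(I+X^2/t^2)^{-1/2}$. This matrix is circulant, and $\|De_\mu\|^2\le Ct$. Since $XW=V_t\Lambda_t$, we can write $Wz=Dx$ with $\|x\|\le C\|z\|$. Therefore

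$$|(Rz)_\mu|\le C\|z\|\,\|D(S^{-1}-I)e_\mu\| .$$

By the Schur complement formula, $S^{-1}e_\mu=(S^{-1})_{\mu\mu}(e_\mu-G_\mu\xi^\mu)$. Here $\xi^\mu$ is restricted to the first $n$ neurons, and $G_\mu$ is the least-squares map for regression on the other patterns.

The matrix $G_\mu$ is independent of $\xi^\mu$, and $\|G_\mu\|\le C/\sqrt n$ whenever $\|S-I\|\le1/2$. Hence, with failure probability $O(N^{-3})$ on that event,

$$\|DG_\mu\xi^\mu\|\le C\sqrt{tP/n}+C\sqrt{(\ln N)/n}\le C\epsilon\sqrt t .$$

A union bound over $\mu$ and dyadic $t$ gives $\|Rz\|_\infty\le C\epsilon\sqrt t\,\|z\|$. By (1), the same bound holds for $QRz$. This proves (b) for $q=\infty$, and interpolation gives the other values. ∎

### B. Power-law window

The eigenvalue equation reads $U=\Xi^{\mathsf T}V+EU\Lambda^{-1}$, and $\|\Lambda^{-1}\|\le C$. Together with (2), this proves (a). It also gives $\Xi U_t=V_t+R$ with $\|R\|\le C\epsilon$, so that

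$$V_t=X(V_t+R)\Lambda_t^{-1}.$$

Choose $C_0$ so that $A\le\tau/2$ on the range of $Q$. Then $\|QV_t\|\le\frac12(\|QV_t\|+\|R\|)$. It follows that $\|QV_t\|\le C\epsilon$ and $\|X^{-1}QV_t\|\le C\epsilon t^\sigma$.

For $h=Qh$, the Hausdorff–Young and Hölder inequalities give

$$\|h\|_3\le\Big(\frac1P\sum_{|k|>C_0t}A(k)^6\Big)^{1/6}\|X^{-1}h\|\le Ct^{1/6-\sigma}\|X^{-1}h\| ,$$

where we used $\sigma>1/6$. This proves (b).

For (c), let the columns of $F$ be a real orthonormal eigenbasis for the modes with $A\ge4\tau$. These include all modes with $|k|\le t/C$, and all modes when $t=1$. Put $X_F=F^{\mathsf T}XF$ and $W=\Xi^{\mathsf T}S^{-1}F$. Then

$$HWX_F^{-1}=\Xi^{\mathsf T}F+EWX_F^{-1}=W+O(\epsilon).$$

Let $U_\perp$ contain the unselected eigenvectors of $H$. Their eigenvalues lie in $[-\tau,\tau]$, so

$$\|U_\perp^{\mathsf T}W\|\le\tfrac14\|U_\perp^{\mathsf T}W\|+C\epsilon .$$

Consequently $F=\Xi W=V_tU_t^{\mathsf T}W+O(\epsilon)$. By (a), $V_tV_t^{\mathsf T}F=F+O(\epsilon)$. The part of $a$ orthogonal to $F$ has norm at most $C\|\mathcal Da\|/t$, which proves (c). ∎

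## IV. Coarse-to-fine search

Throughout this section, the window is resonant if $p=3$, and it is finite if $p=4$. Powers of vectors are taken entrywise.

### A. Cumulant method

Let $t\le t'\le\min(1,L^3t)$. For $z\in\mathbb R^{r_t}$ with $\|z\|\le2$, write

$$w=V_tz,\qquad \bar w=\Pi_{C_0t}w .$$

We call a matrix $M$ *accurate for $z$*, from scale $t$ to scale $t'$, if

$$\big\|M-V_{t'}^{\mathsf T}\operatorname{diag}(\bar w^{\,p-2})V_{t'}\big\|\le L^{-8}\,t^{(p-2)/2}.$$

Hölder's inequality and (3) give, for any vector $h$,

$$\|V_{t'}^{\mathsf T}\operatorname{diag}(h)V_{t'}\|\le C_L\,t^{1-2/p}\,\|h\|_{p/(p-2)} . \tag{4}$$

Thus changing $w$ by $\rho\,t^{1/2-1/p}$ in $\ell^p$, with $\rho\le1$, changes $V_{t'}^{\mathsf T}\operatorname{diag}(w^{p-2})V_{t'}$ by at most $C_L\rho\,t^{(p-2)/2}$. In particular, replacing $\bar w$ by $w$ costs $C_L\epsilon\,t^{(p-2)/2}$.

**Lemma 2.** Fix such $t,t'$, and suppose that $\alpha t^{3-p}$ is small in terms of $L$. There is a polynomial-time map $z\mapsto M(z)$ with the following property. On the event of Lemma 1, with conditional probability $1-O(1/N)$, $M(z)$ is accurate for every $z$ with $\|z\|\le2$.

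*Proof.* Restrict the features to their $r_{t'}$ coordinates at scale $t'$, and put

$$\hat\varphi(x)=\frac1{N-n}\sum_{j>n}e^{\mathrm i\,x\cdot\phi_j}.$$

Fix a small $\theta>0$. Round $z$ to a point $z^\circ$ of the lattice $\theta r_t^{-1/2}\mathbb Z^{r_t}$, and define

$$M(z)=\operatorname{Re}\frac{(p-2)!}{\mathrm i^p\kappa_p\theta^{p-2}}\Big[\nabla^2\ln\hat\varphi(\theta z^\circ)-\nabla^2\ln\hat\varphi(0)\Big].$$

Let $\varphi$ be the conditional mean of $\hat\varphi$. Let $\psi$ be the log-characteristic function of one pattern entry. By (2), the bracket evaluated with $\varphi$ in place of $\hat\varphi$ is exactly

$$V_{t'}^{\mathsf T}\operatorname{diag}\big(\psi''(\theta V_tz^\circ)-\psi''(0)\big)V_{t'} .$$

The Gaussian noise contributes a constant Hessian, which cancels. Moreover,

$$\psi''(x)-\psi''(0)=\frac{\mathrm i^p\kappa_p}{(p-2)!}\,x^{p-2}+O(|x|^{p-1}).$$

By (4), the Taylor remainder, the rounding and the replacement of $w$ by $\bar w$ together cost at most $C_L(\theta+\epsilon)t^{(p-2)/2}$.

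There are at most $(C/\theta)^{r_t}$ possible points $z^\circ$. At each one, the summands of $\hat\varphi$ and of its first two directional derivatives are uniformly subexponential. Apply Bernstein's inequality on these points and on $1/4$-nets of the unit sphere of $\mathbb R^{r_{t'}}$. It shows that $\hat\varphi$, $\nabla\hat\varphi$ and $\nabla^2\hat\varphi$ are all within $C_{L,\theta}\sqrt{\alpha t}$ of their means. The failure probability is $O(e^{-tP})=O(1/N)$.

Since $|\varphi(\theta z^\circ)|\ge1/2$ for small $\theta$, the sampling error in $M(z)$ is at most

$$C_{L,\theta}\sqrt{\alpha t}=C_{L,\theta}\sqrt{\alpha t^{3-p}}\;t^{(p-2)/2}.$$

Choosing $\theta$ small first, and then $\epsilon$ and $\alpha t^{3-p}$, proves the lemma. ∎

### B. Wave-packet method

Let $\mathcal C$ be the real span of $\cos kx$ and $\sin kx$ for $k\in Z$, as functions of $x\in\mathbb Z$. Put $Z'=Z\cap(Z+Z)$ if $p=3$, and $Z'=Z$ if $p=4$. Resonance says that $Z'$ is nonempty.

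Let $\Omega$ consist of the nonzero functions $\cos kx$ and $\sin kx$ with $k\in Z'\cap[0,\pi]$. We call them *carriers*, and denote their span by $\mathcal C'$. Let $\operatorname{pr}$ delete from a trigonometric polynomial all frequencies outside $Z$.

For a family $(\tilde\omega)_{\omega\in\Omega}$ in $\mathcal C$, consider the linear map

$$\mathcal C^\Omega\to\mathcal C',\qquad(\eta_\omega)\mapsto\operatorname{pr}\sum_{\omega\in\Omega}\tilde\omega^{\,p-2}\eta_\omega . \tag{5}$$

Its range lies in $\mathcal C'$ by the definition of $Z'$. It is onto when $\tilde\omega=\omega$ for all $\omega$, for the following reasons.

- If $p=4$, then $\sum_\omega\omega^2$ is a positive constant.
- If $p=3$, write $k\in Z'$ as $k_1+k_2$ with $k_1,k_2\in Z$. Then $k_1=k-k_2\in Z'$. Take real and imaginary parts of $e^{ikx}=e^{ik_1x}e^{ik_2x}$.

Hence (5) has a uniformly bounded right inverse whenever each $\tilde\omega$ is sufficiently close to $\omega$.

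For a trigonometric polynomial $\omega$, define the *packet*

$$[\omega]_{\mu,s}(\mu+x)=\sqrt s\,(1-s|x|)_+\,\omega(x),\qquad -P/2<x\le P/2 .$$

At scale $t$ we always take $s=t/L$.

The packet $a=[e^{ik\cdot}]_{\mu,s}$ satisfies $\|a(\cdot+1)-e^{ik}a\|\le Cs$. Its Fourier coefficients therefore obey $\sum_q|q-k|^2|\hat a(q)|^2\le Cs^2$. Also $\|\Pi^0a\|\le C(sP)^{-1/2}=o(1)$. For $t\le1/L$, Lemma 1 now yields

$$\|V_tV_t^{\mathsf T}a-a\|\le C/L\quad(k\in Z),\qquad\|V_t^{\mathsf T}a\|\le C/L\quad(k\notin Z). \tag{6}$$

The second bound is uniform over any fixed finite set of frequencies.

A tuple $(z_\omega)_{\omega\in\Omega}$ of vectors of norm at most 2 is *$\mu$-good at scale $t$* if

$$\|z_\omega-V_t^{\mathsf T}[\omega]_{\mu,s}\|\le L^{-3/4}\qquad\text{for all }\omega\in\Omega .$$

Given matrices $M_1,\dots,M_r$, take the span of the $L^{20}$ leading left singular vectors of $[M_1\cdots M_r]$, or the whole space if its dimension is smaller. Let $\mathcal N(M_1,\dots,M_r)$ be a $1/L$-net of the ball of radius 2 in this span. It can be chosen with at most $C_L$ points.

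**Lemma 3.** Let $t\ge t_{\min}$ and $t'=L^3t\le1/L$. Suppose that $(z_\omega)$ is $\mu$-good at scale $t$, and that each $M_\omega$ is accurate for $z_\omega$. Then some tuple of points of $\mathcal N((M_\omega)_\omega)$ is $\mu$-good at scale $t'$.

*Proof.* Write $a=[\omega]_{\mu,s}$ and $\bar w_\omega=\Pi_{C_0t}V_tz_\omega$. By (6), $\|V_tz_\omega-a\|\le CL^{-3/4}$. Cauchy–Schwarz gives $\|(I-\Pi_{C_0t})a\|_\infty\le Cs/\sqrt t$. With (1), we obtain

$$\|\bar w_\omega-[\omega]_{\mu,s}\|_\infty\le CL^{-1/4}\sqrt s . \tag{7}$$

This estimate needs only goodness and $t\le1/L$.

Expand $\bar w_\omega(\mu+x)$ in Fourier modes, and replace each frequency in the variable $x$ by the nearest point of $Z$. Each frequency moves by at most $C_0t$. We get $\tilde\omega\in\mathcal C$ with

$$|\bar w_\omega(\mu+x)-\sqrt s\,\tilde\omega(x)|\le Ct^{3/2}|x| .$$

Put $s'=L^3s$. For $|x|\le1/s'$, the right side is at most $CL^{-3/2}\sqrt s$.

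An element of $\mathcal C$ is determined by its values at $|Z|$ consecutive integers. Thus (7) implies $\tilde\omega=\omega+O(L^{-1/4})$ in $\mathcal C$. The map (5) therefore has a bounded right inverse.

Fix a target $\omega_*\in\Omega$, and choose a bounded preimage $(\eta_\omega)$ under (5). Put $b_\omega=V_{t'}^{\mathsf T}[\eta_\omega]_{\mu,s'}$. By (6), $V_{t'}b_\omega=[\eta_\omega]_{\mu,s'}+O(1/L)$. By (7), $\|\bar w_\omega\|_\infty\le C\sqrt s$. Accuracy then gives

$$s^{-(p-2)/2}\sum_\omega M_\omega b_\omega=V_{t'}^{\mathsf T}\Big[\sum_\omega\tilde\omega^{\,p-2}\eta_\omega\Big]_{\mu,s'}+O(1/L)=V_{t'}^{\mathsf T}[\omega_*]_{\mu,s'}+O(1/L).$$

The last step uses the second bound in (6) to remove the frequencies outside $Z$.

It remains to bound the trailing singular values. Write $\Pi'=\Pi_{C_0t'}$. By accuracy and Lemma 1(b), the matrix $s^{-(p-2)/2}M_\omega$ is within $CL^{-7}$, in operator norm, of

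$$s^{-(p-2)/2}\,V_{t'}^{\mathsf T}\Pi'\operatorname{diag}(\bar w_\omega^{\,p-2})V_{t'} .$$

The squared Frobenius norm of this matrix is at most $Ct'\,t^{p-3}/s^{p-2}\le CL^5$. So all singular values of $s^{-(p-2)/2}[M_\omega]_\omega$ beyond the first $L^{20}$ are $O(L^{-7})$.

It follows that $V_{t'}^{\mathsf T}[\omega_*]_{\mu,s'}$ is within $C/L$ of the net. Since $C/L\le L^{-3/4}$, the lemma is proved. ∎

The input error $L^{-3/4}$ affects only the perturbed carriers $\tilde\omega$. The output error is $O(1/L)$ regardless of that perturbation, so errors do not accumulate over scales.

**Lemma 4.** Let $\|z\|\le2$, and let $M$ be accurate for $z$ with $t=t'=1$. For every $\mu$ with $|(Vz)_\mu|\ge L^{-3}$, the net $\mathcal N(M)$ contains a point $z'$ with $\|Vz'-e_\mu\|\le C/L$.

*Proof.* Here $\bar w=w=Vz$. Lemma 1(c) gives $VV^{\mathsf T}e_\mu=e_\mu+O(\epsilon+P^{-1/2})$. Hence

$$MV^{\mathsf T}e_\mu=w_\mu^{p-2}\,V^{\mathsf T}e_\mu+O(L^{-8}).$$

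Since $\|\operatorname{diag}(w^{p-2})\|_{\rm F}\le C$, the singular values of $M$ beyond the first $L^{20}$ are $O(L^{-8})$. Dividing by $|w_\mu|^{p-2}\ge L^{-6}$ shows that $V^{\mathsf T}e_\mu$ is within $C/L$ of the net. ∎

**Proposition 5.** Let $t_0\in[t_{\min},1/L]$ be deterministic, with $\alpha t_0^{3-p}$ small in terms of $L$. A polynomial-size list of tuples at scale $t_0$ can be turned, in polynomial time, into a list of vectors of norm at most 2 with the following property, w.h.p. For each $\mu$ such that the input contains a $\mu$-good tuple, the output contains a vector $z$ with $\|Vz-e_\mu\|\le C/L$.

*Proof.* Replace each tuple by all tuples from $\mathcal N((M(z_\omega))_\omega)$, and multiply the scale by $L^3$. Repeat until the scale lies in $(L^{-4},L^{-1}]$.

There are $O(\ln P)$ rounds, and each multiplies the size of the list by at most $C_L$. The list therefore stays polynomial. Lemma 2 holds in all rounds w.h.p., and Lemma 3 preserves goodness.

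At the last scale $s>L^{-5}$. For a good tuple and a cosine carrier, (7) and Lemma 1(b) give

$$|(Vz_\omega)_\mu|\ge\tfrac12\sqrt s-C\epsilon\ge L^{-3}.$$

Apply Lemma 4 to every component of every tuple, and output the union of the nets. ∎

### C. Rounding method

Let $\ell(x)$ be the distance from $x$ to $\{a_+,a_-\}$. We *accept* a vector $z$ with $\|z\|\le2$ if

$$\frac1N\sum_i\ell(z\cdot\phi_i)\le L^{-1/2}.$$

Rounding a vector means replacing each entry by the nearer of $a_+$ and $a_-$. When $p=4$, we regard $-\xi^\mu$ as a copy of the pattern $\xi^\mu$.

**Lemma 6.** There is a number $\rho=\rho(L)$, tending to zero as $L\to\infty$, such that the following hold w.h.p.

(a) If $\|Vz-e_\mu\|\le C/L$, then $z$ is accepted, and the rounding of $\Phi z$ differs from $\xi^\mu$ in at most $\rho N$ entries.

(b) For every accepted $z$, the rounding of $\Phi z$ differs from some pattern in at most $\rho N$ entries.

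(c) For a finite window, let $\mathcal P$ project on the range of $J$. Starting from any two-valued vector within $\rho N$ entries of a pattern, $O(\ln N)$ iterations of $x\mapsto\operatorname{round}(\mathcal Px)$ return that pattern exactly.

Part (b) is an argument of Friedgut–Kalai–Naor type [19]. Part (c) uses the projection rule [20].

*Proof.* Put $w=Vz$. Lemma 1(a) and $\|\xi\|\le C\sqrt N$ give

$$\|\Phi z\mp\xi^\mu\|\le C\sqrt N\,(\|w\mp e_\mu\|+\epsilon). \tag{8}$$

Since $a_+-a_-\ge2$, this proves (a).

For (b), apply Hoeffding's inequality on a $1/L$-net of the ball $\|w\|\le3$, which has $(CL)^P$ points. Both $N^{-1}\sum_i\ell(w\cdot\xi_i)$ and its expectation are $C$-Lipschitz in $w$. They therefore differ by at most $C/L$, uniformly on the ball. For an accepted $z$, with $w$ regarded as fixed, this gives $\mathbb E\,\ell(w\cdot\xi_1)\le CL^{-1/2}$.

The polynomial $\mathsf q(x)=x^2-\kappa_3x-1$ vanishes at $a_\pm$, so $\mathsf q(x)^2\le C\ell(x)^{1/2}(1+|x|)^{7/2}$. Cauchy–Schwarz gives $\mathbb E\,\mathsf q(w\cdot\xi_1)^2\le CL^{-1/4}$. On the other hand,

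$$\mathbb E\,\mathsf q(w\cdot\xi_1)^2=2\big(\|w\|^4-\|w\|_4^4\big)+\kappa_3^2\sum_\mu(w_\mu^2-w_\mu)^2+(\|w\|^2-1)^2 .$$

So $w$ is close to some $\pm e_\mu$, with an error that vanishes as $L\to\infty$. The sign is positive if $\kappa_3\neq0$. Now (8) proves (b).

For (c), take a union bound over sets of at most $\rho N$ columns of $\xi$. It shows that every $h$ supported on such a set satisfies

$$\|\mathcal Ph\|^2\le C\|\xi h\|^2/N\le C\big(\alpha+\rho\ln(1/\rho)\big)\|h\|^2 . \tag{9}$$

We also need $\|\mathcal P\xi^\mu-\xi^\mu\|_\infty\le1/4$. The range of $J$ is $\xi^{\mathsf T}\operatorname{range}(X)$. Hence $\xi^\mu-\mathcal P\xi^\mu=r-\mathcal Pr$, where $r=\xi^{\mathsf T}\Pi^0e_\mu$.

Since $\|\Pi^0e_\mu\|\le CP^{-1/2}$, Hoeffding's inequality gives $\|r\|_\infty=o(1)$ for all $\mu$. If $x\in\operatorname{range}(X)$ and $\|\xi^{\mathsf T}x\|=1$, then

$$|\langle\xi^{\mathsf T}x,r\rangle|=|x^{\mathsf T}(\xi\xi^{\mathsf T}-NI)\Pi^0e_\mu|\le C .$$

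Thus $\|\mathcal Pr\|\le C$. Also $\|\mathcal Pe_i\|\le C\sqrt\alpha$, so $\|\mathcal Pr\|_\infty\le C\sqrt\alpha$. This gives the required bound.

Now write $x=\xi^\mu+h$. An entry is wrong after the next iteration only if $|(\mathcal Ph)_i|\ge3/4$. By (9), the number of wrong entries is at least halved in each iteration. ∎

## V. Relationship between the small eigenvalues and Fourier modes

For unbiased patterns, Proposition 5 must start at a scale much larger than $\alpha$, where exhaustive search is too expensive. We now construct a starting list by another method.

In this section the window is finite, $f=1/2$, and $P\le N^{3/4-\delta}$ for a fixed $\delta\in(0,1/4)$. Put

$$B=N^{1/2-\delta},\qquad t=B/P\le N^{-\delta}.$$

Then $\alpha/t\le N^{-\delta}$. Let $v_j$ be the columns of $V_t$, and $\lambda_j$ their eigenvalues.

### A. Resolvent method

**Lemma 7.** There is a deterministic multiple $\zeta$ of $1/N$ in $[1/2,2]$ with the following property. Let

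$$\mathcal F_j=\{k\in(2\pi/P)\mathbb Z_P:\ |A(k)-\zeta\lambda_j|\le1/P\},$$

and let $v_j'$ be the projection of $v_j$ on these modes. W.h.p. $\max_j\|v_j-v_j'\|=o(1)$. Moreover $|\mathcal F_j|\le C$, and each mode belongs to at most $C$ of the sets $\mathcal F_j$.

*Proof.* We first prove an isotropic estimate of the kind found in Ref. [21]. Let $R=(S+N^{-10}I)^{-1}$, and let $R_i$ be the same matrix with neuron $i$ left out. For unit vectors $u,u'$, the Sherman–Morrison formula gives

$$|u^*(R-R_i)u'|\le n^{-1}|u^*R_i\xi_i|\,|u'^*R_i\xi_i| .$$

We have $\|R_i\|\le N^{10}$ always, and $\|R_i\|\le2$ except with probability exponentially small in $N$. Each fixed moment norm of the right side is therefore $O(1/N)$. Burkholder's inequality for the martingale that reveals the neurons in turn shows that each fixed moment norm of $u^*(R-\mathbb ER)u'$ is $O(N^{-1/2})$.

By invariance under signed permutations of the patterns, $\mathbb ER$ is a multiple of $I$. Let $\zeta$ be this multiple, rounded to the grid. Then w.h.p. all entries of $W=S^{-1}-\zeta I$ in the Fourier basis are at most $N^{-1/2+\delta/2}$ in modulus.

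The vector $y=Sv_j$ satisfies $(X-\zeta\lambda_j)y=\lambda_jWy$. Put $G=|X-\zeta\lambda_j|+I/P$. Since the zeros are simple and $|\lambda_j|\le Ct\to0$, we have $|\mathcal F_j|\le C$ and $\operatorname{Tr}G^{-1}\le CP\ln P$. Bounding the operator norm by the Frobenius norm gives

$$\beta:=|\lambda_j|\,\|G^{-1/2}WG^{-1/2}\|\le Ct\,N^{-1/2+\delta/2}P\ln P=o(1).$$

Let $y_{\rm out}$ be the part of $y$ outside $\mathcal F_j$. On those modes $|X-\zeta\lambda_j|\ge G/2$, while on the others $G\le2/P$. Hence

$$\tfrac12\|G^{1/2}y_{\rm out}\|\le\beta\|G^{1/2}y\|\le\beta\big(\|G^{1/2}y_{\rm out}\|+\sqrt{2/P}\,\|y\|\big).$$

It follows that $\|y_{\rm out}\|\le C\beta$. Since $\|y-v_j\|\le C\sqrt\alpha$, the first claim follows.

Finally, consider the vectors $v_j$ with $k\in\mathcal F_j$. They are nearly orthonormal. Each has at least half its mass on the $O(1)$ modes $q$ with $|A(q)-A(k)|\le2/P$. So there are only $O(1)$ of them. ∎

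### B. Tensor method

Let $b_\nu=V_t^{\mathsf T}e_\nu$ and $T=\sum_\nu b_\nu^{\otimes4}$. For a matrix $g$, let $T(g)$ be the contraction of $g$ with the first two indices of $T$. Then

$$T(z\otimes z)=V_t^{\mathsf T}\operatorname{diag}\big((V_tz)^2\big)V_t .$$

Put $K=V_tV_t^{\mathsf T}$. By (3), $K_{\nu\nu}\le Ct$. We use Schur's inequality for positive semidefinite matrices,

$$\|K\circ K'\|\le\max_\nu K_{\nu\nu}\,\|K'\|,$$

where $\circ$ is the entrywise product. It gives $\|K\circ K\|\le Ct$ and $\|K\circ K\circ K\|\le Ct^2$. In particular, each unfolding of $T$ into one index against three has operator norm at most $C_1t$, for a constant $C_1$.

**Lemma 8.** Given $\zeta$, one can compute in polynomial time a tensor $\tilde T$ such that w.h.p. $\|\tilde T-T\|_{\rm F}=o(t\sqrt B)$. Its unfoldings of index 3, and of index 4, against the remaining indices have norm at most $C_1t$.

*Proof.* Regard $T$ as a matrix indexed by pairs. Then $T=\Theta^{\mathsf T}\Theta$, where $\Theta$ has rows $b_\nu\otimes b_\nu$. Thus $T\succeq0$, $\operatorname{Tr}T\le CBt$, and $\|\Theta\|^2\le Ct$.

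For each frequency $q$, let

$$I_q=\{(j,l):q\in\mathcal F_j+\mathcal F_l\}.$$

By Lemma 7, $|I_q|\le CB$, and each pair belongs to at most $C$ of these sets.

Define $b_\nu'$, $\Theta'$ and $T'$ using $v_j'$ in place of $v_j$. In the Fourier basis, the matrix $(v_j')_j$ has $O(1)$ nonzero entries in each row and column, and they are bounded. Hence $\|b_\nu'\|^2\le Ct$ and $\|\Theta'\|^2\le Ct$. Also

$$\|\Theta-\Theta'\|_{\rm F}^2\le Ct\sum_j\|v_j-v_j'\|^2=o(tB).$$

Consequently $\|T-T'\|_{\rm F}=o(t\sqrt B)$. The matrix $T'$ is supported on the union of the blocks $I_q\times I_q$. So it suffices to estimate $T$ on these blocks.

Group the neurons with $i>n$ into disjoint pairs, with features $\phi,\phi'$ at scale $t$. Put

$$x=\frac{\phi\otimes\phi-\phi'\otimes\phi'}{\sqrt2},\qquad x'=\frac{\phi\otimes\phi'+\phi'\otimes\phi}{\sqrt2}.$$

Since $\kappa_4=-2$, the moment–cumulant formula gives

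$$T=\tfrac12\big(\mathbb E\,x'x'^{\mathsf T}-\mathbb E\,xx^{\mathsf T}\big).$$

Both second-moment matrices have bounded norm. Restricted to $I_q$, both vectors have squared norm at most $CB\ln^2N$, except with probability $N^{-20}$.

The matrix Bernstein inequality [22] has the following consequence. For order $N$ independent copies of a vector with squared norm at most $R\le N/\ln N$, bounded second-moment matrix and dimension at most $N$, the empirical second moment has error $O(\sqrt{R\ln N/N})$, with probability $1-N^{-3}$. After a negligible truncation, every block of $T$ is thus estimated w.h.p. with operator-norm error at most

$$\varrho=\sqrt{B/N}\,\ln^2N .$$

Note that $\varrho/t\le N^{-\delta/2}\ln^2N=o(1)$.

In each block, choose a matrix of least nuclear norm within distance $\varrho$ of the empirical one. Singular value thresholding does this. The resulting error has operator norm at most $2\varrho$ and nuclear norm at most $2\operatorname{Tr}T_{I_q\times I_q}$. The squared Frobenius errors therefore sum to at most

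$$C\varrho\operatorname{Tr}T=o(t^2B).$$

Take each entry from any block containing it, and set all other entries to zero.

Finally, clip the singular values of the two unfoldings at $C_1t$, one after the other, as in Ref. [15]. Each clipping is the Frobenius projection on a convex set containing $T$, so it does not increase the error. The second clipping applies a contraction to a single index, so it preserves the first bound. ∎

**Proposition 9.** A randomized polynomial-time algorithm produces a list of tuples at scale $t$ that w.h.p. contains a $\mu$-good tuple for some $\mu$.

*Proof.* We run the following procedure for all $O(N)$ possible values of $\zeta$, and analyze the correct one.

Put $t_-=t/L^3$, $s=t_-/L$, and $z_{\mu\omega}=V_{t_-}^{\mathsf T}[\omega]_{\mu,s}$. For each $\mu$, these vectors form a $\mu$-good tuple at scale $t_-$.

Fix $\omega$. The circulant matrix with columns $[\omega]_{\mu,s}$ has norm at most $Cs^{-1/2}$. By Schur's inequality, the Gram matrix of the vectors $z_{\mu\omega}\otimes z_{\mu\omega}$ has norm at most $C/s$. Hence

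$$\frac1P\sum_{\mu,\omega}\big\|(\tilde T-T)(z_{\mu\omega}\otimes z_{\mu\omega})\big\|_{\rm F}^2\le\frac{C\|\tilde T-T\|_{\rm F}^2}{sP}=o(t^2).$$

Fix a $\mu$ for which the sum over $\omega$ is $o(t^2)$.

Let $g$ have independent standard Gaussian entries. For matrices $A_a$ of size at most $N$, the Gaussian series bound [22] states that

$$\mathbb E\Big\|\sum_a g_aA_a\Big\|\le C\sqrt{\ln N}\,\max\Big(\Big\|\sum_aA_aA_a^{\mathsf T}\Big\|,\Big\|\sum_aA_a^{\mathsf T}A_a\Big\|\Big)^{1/2}.$$

For $\tilde T(g)$, the two norms on the right are the squared norms of the unfoldings in Lemma 8. So the symmetric set

$$\mathcal E=\{g:\|\tilde T(g)\|\le Ct\sqrt{\ln N}\}$$

has probability at least $1/2$.

Translating a symmetric set by $h$ reduces its Gaussian measure by a factor of at most $e^{\|h\|^2/2}$. Take $\Gamma=L^{12}\sqrt{\ln N}$. With probability at least $N^{-C_L}$, we have $g\in\Gamma\,z_{\mu\omega}\otimes z_{\mu\omega}+\mathcal E$. On that event,

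$$\big\|\tilde T(g)/\Gamma-T(z_{\mu\omega}\otimes z_{\mu\omega})\big\|\le CL^{-9}t_-+o(t).$$

By (4), the matrix $\tilde T(g)/\Gamma$ is then accurate for $z_{\mu\omega}$, from scale $t_-$ to scale $t$.

Polynomially many independent draws therefore contain, w.h.p., an accurate matrix for every carrier. For every $\Omega$-tuple of drawn matrices, list all tuples from its net $\mathcal N$. Lemma 3 completes the proof. ∎

## VI. Results

The couplings are unchanged by rotating or reversing the cyclic sequence. For $f=1/2$ they are also unchanged by a global sign. *Recovering the sequence* means recovering every entry of every pattern, and their order, up to these symmetries.

**Theorem 1 (exact recovery at extensive load).** Fix $f\ne1/2$ and a resonant finite window whose symbol has only simple zeros. There are $\alpha_0>0$ and a deterministic polynomial-time algorithm such that, whenever $\sqrt N\le P\le\alpha_0N$, the algorithm recovers the sequence from $(J_{ij})_{i\neq j}$ w.h.p. In particular, this holds for $c=\gamma\neq0$ and every fixed $d\ge1$.

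*Proof.* At scale $t_{\min}$ the dimension is at most $C\ln N$. List all tuples from a $1/L$-net of the ball of radius 2. This list has size $N^{C_L}$, and it contains a $\mu$-good tuple for every $\mu$.

Since $p=3$, Proposition 5 requires only that $\alpha$ be small. Apply it, and then apply Lemma 6 to its output. The distinct vectors obtained from the accepted candidates are exactly the $P$ patterns.

Arrange them as the rows of a matrix $\tilde\xi$. Then $N(\tilde\xi^+)^{\mathsf T}J\tilde\xi^+$ is $X$ with permuted indices. Its nonzero off-diagonal entries define a graph. For large $P$, patterns at cyclic distance $r\le d$ have $2d-1-r$ common neighbors in this graph. Consecutive patterns are thus the adjacent pairs with $2d-2$ common neighbors, and this determines the order. ∎

**Theorem 2 (noisy couplings at extensive load).** Fix $f\neq1/2$, a power-law window with $1/6<\sigma<1/2$, and $\eta>0$. There are $\alpha_0,\Delta_0>0$ and a deterministic polynomial-time algorithm with the following property. Suppose that $\sqrt N\le P\le\alpha_0N$ and $\Delta\le\Delta_0$. Given $(Y_{ij})_{i<j}$, the algorithm w.h.p. outputs exactly $P$ vectors. After relabeling, each differs from the corresponding pattern in at most $\eta N$ entries.

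*Proof.* Use the same initial list and Proposition 5. Choose $L$ so that $\rho<\min(\eta,f(1-f)/4)$.

By Lemma 6(a) and (b), every pattern is within $\rho N$ entries of an accepted, rounded candidate. Conversely, every such candidate is within $\rho N$ entries of a pattern. By Hoeffding's inequality, distinct patterns w.h.p. differ in more than $f(1-f)N$ entries.

A maximal family of these candidates with mutual Hamming distances above $2\rho N$ therefore contains exactly one for each pattern. ∎

In Theorem 2, a coupling $J_{ij}$ has variance $\operatorname{Tr}X^2/N^2\asymp\alpha/N$, while its noise has variance $\Delta/N$. The constant $\Delta_0$ does not depend on $\alpha\le\alpha_0$. At a small fixed load, the noise on each synapse may thus exceed the signal by a large factor.

**Theorem 3 (unbiased patterns).** Let $f=1/2$. Fix a finite window whose symbol has zeros, all simple, and fix $\delta\in(0,1/4)$. There is a randomized polynomial-time algorithm such that, whenever $\sqrt N\le P\le N^{3/4-\delta}$, it recovers the sequence from $(J_{ij})_{i\ne j}$ w.h.p.

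*Proof.* Propositions 9 and 5, followed by Lemma 6, return at least one pattern up to sign, and nothing other than patterns. Given $\pm\xi^\mu$, compute

$$z=\pm\frac{1}{2n\|X\|}\,\Lambda\sum_{i\le n}\xi_i^\mu\phi_i=\pm\frac{\Lambda V^{\mathsf T}Se_\mu}{2\|X\|}.$$

Since $V\Lambda V^{\mathsf T}=X$, we have $Vz=\pm XSe_\mu/(2\|X\|)$. In particular $\|z\|\le2$. The entries of $Vz$ at $\mu\pm1$ have modulus $|\gamma|/(2\|X\|)+o(1)\ge L^{-3}$. Lemmas 2, 4 and 6 therefore return both neighboring patterns.

Repeating this step for each new pattern recovers all $P$ patterns up to sign. Their order is found as in Theorem 1. The entries $\pm\gamma$ between consecutive patterns in the reconstructed $X$ then fix the relative signs. ∎

## VII. Concluding remarks

A temporal window does more than deform the eigenvalue density. It arranges the eigenvectors into a hierarchy of temporal resolutions, and the higher cumulants of the patterns connect successive levels of that hierarchy. For biased patterns and the resonant windows considered here, this makes a symmetric factorization problem of extensive rank solvable in polynomial time. For finite windows, the useful eigenvalues are those near zero, where the positive and negative parts of the spectrum meet.

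The results have several limits. We have not estimated $\alpha_0$ or $\Delta_0$, and the polynomial running times have very large exponents that depend on the fixed parameters. Theorems 1 and 3 use exact couplings. Theorem 2 tolerates noise, but it gives approximate patterns and does not assert their order. We prove no computational lower bound. In particular, it remains open whether unbiased patterns can be recovered efficiently from these symmetric couplings beyond $P=N^{3/4}$.
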